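\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fb}{\bar F}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\roman*)}

\title{Testing Stationarity of Heavy Tailed Time Series\\ at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
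We ask how small a departure from stationarity can be detected in a time-varying autoregression whose innovations have tail index $\alpha\in(0,2)$. In regular finite variance models, no test reaches the parametric rate uniformly over a nonparametric class of coefficient curves. We show that infinite variance makes this possible. A single rank test, valid in finite samples for every innovation law, detects all stable coefficient curves, however irregular, at the parametric rate $T^{-1/\alpha}$ in the $L^r$ distance, provided $r<\alpha/2$. For $s$-H\"older curves with $s\ge1/\alpha$ and a non-vanishing last coefficient, the range is $r<\alpha$. These ranges cannot be enlarged. For all other $(s,r)$ we find the minimax exponent, and the same test attains it. Within the parametric ranges we also construct confidence balls for the whole curve that are honest in finite samples and adapt to every degree of smoothness.

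\bigskip
\noindent\textbf{AMS Subject Classification}: Primary 62G10, 62M10; secondary 62G15, 62G32\\
\textbf{Keywords}: adaptive confidence sets, infinite variance, local stationarity, minimax testing, rank tests.
\end{abstract}

\section{Introduction}

Two questions arise whenever a model with time-varying coefficients is fitted to a series. Do the coefficients vary at all, and how far can the fitted curve be from the true one? In Gaussian models both have discouraging answers. A test that must work against all smooth alternatives is polynomially less sensitive than a parametric test. A confidence set that must cover rough curves cannot shrink at the optimal rate when the curve is very smooth.

This paper shows that both obstacles can disappear for autoregressions with infinite variance. The reason is that a large shock measures the current coefficient almost without error. Suppose that we compute residuals from a coefficient that is wrong by $\delta$. A shock much larger than $1/\delta$ is then followed by a second large residual, whatever the sign of the error and whatever the curve does elsewhere. No averaging over neighbouring times is needed, and hence no smoothness. We determine how far this observation can be taken.

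\subsection{Related work}

Our starting point is \citet{AFH}, who extend the local stationarity of \citet{Dahlhaus} to regularly varying innovations. They prove pointwise asymptotic normality for a local version of the self-weighted estimator of \citet{Ling}, and use it to compare the coefficients at two given times. As their bandwidth satisfies $Th^3\to0$, the resolution $(Th)^{-1/2}$ of this comparison is coarser than $T^{-1/3}$. They name uniform results and the associated testing theory as further work.

For stationary autoregressions, it has been known since \citet{HK} that infinite variance speeds up estimation. \citet{DKL} obtain the rate $T^{-1/\alpha}$, up to a slowly varying factor, for $M$-estimators. \citet{ADL} give a self-weighted test for one change point without moment assumptions, and prove its consistency against fixed alternatives. Under moment conditions, tests of stationarity or constancy are studied by \citet{DPV} and \citet{Truquet}, and simultaneous bands by \citet{KRW}. \citet{AH} detect random autoregressive coefficients in a locally asymptotically normal setting. We know of no earlier minimax theory for testing stationarity under infinite variance.

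The benchmarks come from Gaussian regression. The $L^2$ separation rate over $s$-smooth alternatives is $T^{-2s/(4s+1)}$ \citep{Ingster}, and a test has appreciable local power in only finitely many directions \citep{Janssen}. An $L^2$ confidence ball that is honest over all functions has radius at least of order $T^{-1/4}$ \citep{Li}. One that is honest over smoothness $s_0$ adapts only up to smoothness $2s_0$ \citep{CL,RV}. The estimation exponent $s/(1+\alpha s)$, which appears below, is familiar from regression with one-sided errors, where $\alpha$ has another meaning \citep{JMR}.

We borrow several standard devices. These are the removal of a nuisance parameter by testing each of its values \citep{Dufour}, code length weights \citep{BC}, Ingster's mixture method and Assouad's method \citep[see][]{Tsybakov}, and the passage from testing bounds to bounds on confidence sets \citep{RV}.

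\subsection{Contribution and outline}

Section \ref{sec:shocks} shows that an error in the coefficients produces clusters of large residuals. Section \ref{sec:test} turns this into a rank test. Theorems \ref{thm:upper} and \ref{thm:lower}, our main results, show that the minimax $L^r$ separation rate over $s$-smooth curves is $T^{-\zeta(s,r)+o(1)}$, where
\begin{equation}\label{eq:zeta}
\zeta(s,r)=\min\left\{\frac1\alpha,\ \ \frac{s+1/r}{1+\alpha s},\ \ s+\frac{(1-\alpha s)_+}{2r}\right\},
\end{equation}
and $s=0$ stands for no smoothness. The rate is exactly of order $T^{-1/\alpha}$ if and only if
\begin{equation}\label{eq:region}
r<\alpha/2,\qquad\text{or}\qquad r<\alpha\ \text{ and }\ s\ge1/\alpha .
\end{equation}
The test uses none of $\alpha$, $s$ and $r$, and needs no bandwidth or resampling. Section \ref{sec:conf} constructs honest confidence balls which, under \eqref{eq:region}, adapt to all higher degrees of smoothness. All proofs are in the Appendix.

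\paragraph{Notation}
For a state vector $x\in\R^p$, $|x|$ is the maximum norm. For a coefficient vector $b$, $\|b\|$ is the $\ell^1$ norm, so that $|b^\top x|\le\|b\||x|$. We write $\iota=(1,0,\dots,0)^\top$. For a curve $g$ on $[0,1]$ and $0<r<\infty$, put $g_t=g(t/T)$, $\|g\|_r=(T^{-1}\sum_{t=1}^T\|g_t\|^r)^{1/r}$ and $\|g\|_\infty=\max_{1\le t\le T}\|g_t\|$. The indicator of $A$ is $\I(A)$. Positive constants $c,C$ may change from line to line, but never depend on $T$ or on the particular curve.

\section{Propagation of shocks in tvAR($p$) models with heavy-tailed innovations}\label{sec:shocks}

We observe $Y_{1-p},\dots,Y_T$ from the model
\begin{equation}\label{eq:model}
Y_t=\beta_t^\top X_{t-1}+\epsilon_t,\qquad X_{t-1}=(Y_{t-1},\dots,Y_{t-p})^\top,
\end{equation}
where $\beta:[0,1]\to\R^p$, $\beta_t=\beta(0)$ for $t\le0$, and the $\epsilon_t$ are i.i.d. Statements made ``for every innovation law'' use only \eqref{eq:model} for $t\ge1$ and the independence of $X_0$ from $\epsilon_1,\dots,\epsilon_T$. Statements about rates use the following condition.

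\begin{assumption}\label{ass:tail}
The tail $\Fb(x)=P(|\epsilon_t|>x)$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$.
\end{assumption}

No density, symmetry or centering is required. Let $a_T=\inf\{x:\Fb(x)\le1/T\}$, so that $a_T=T^{1/\alpha+o(1)}$.

Fix $B,M\ge1$, $L>0$, $\rho\in(0,1)$ and $\kappa\in(0,\rho^p)$. Let $A_t$ be the companion matrix with first row $\beta_t^\top$, so that $X_t=A_tX_{t-1}+\epsilon_t\iota$. Put $\psi_{j,t}=\iota^\top A_t\cdots A_{t-j+1}\iota$. The class of stable curves is
\[
\cB_0=\bigl\{\beta:\ \textstyle\sup_u\|\beta(u)\|\le B,\ \ |\psi_{j,t}|\le M\rho^j\text{ for all }j\ge0,\ t\le T\bigr\}.
\]
For these curves we take the solution $Y_t=\sum_{j\ge0}\psi_{j,t}\epsilon_{t-j}$. For $s>0$ and $k=\lceil s\rceil-1$, let $\cH(s,L)$ consist of the curves $g$ with $\sup_u\|g^{(i)}(u)\|\le L$ for $1\le i\le k$ and $\|g^{(k)}(u)-g^{(k)}(u')\|\le L|u-u'|^{s-k}$. These classes decrease as $s$ grows. Put
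\[
\cB_s=\bigl\{\beta\in\cB_0\cap\cH(s,L):\ \text{the last coordinate of $\beta(u)$ has modulus at least $\kappa$ for all $u$}\bigr\}.
\]
The last condition says that the order is exactly $p$ at all times. It is not imposed on $\cB_0$.

\begin{example}\label{ex:stable}
Every curve with $\sup_u\|\beta(u)\|\le\rho^p$ belongs to $\cB_0$, since induction on $j$ gives $|\psi_{j,t}|\le\rho^j$. Such a curve may jump at every observation. For suitable constants, $\cB_0$ also contains the stable Lipschitz curves considered by \citet{AFH}.
\end{example}

Let $b$ be a deterministic candidate curve with $\sup_u\|b(u)\|\le B$. Define
\[
e_t(b)=Y_t-b_t^\top X_{t-1},\qquad \Delta=\beta-b,\qquad G_b(\delta)=T^{-1}\#\{1\le t\le T:\|\Delta_t\|>\delta\}.
\]
Split the positive lags into blocks $J_i=\{(i-1)p+1,\dots,ip\}$. For $m\ge1$ and $x,q>0$, let $N_m(b;x,q)$ be the number of $t\in\{1,\dots,T-mp\}$ such that
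\begin{equation}\label{eq:cluster}
|e_t(b)|>x\qquad\text{and}\qquad\max_{l\in J_i}|e_{t+l}(b)|>q\quad(i=1,\dots,m).
\end{equation}
This count of clusters is observable. Its deterministic counterpart uses $v_{t,l}=A_{t+l-1}\cdots A_{t+1}\iota$, the response of $X_{t+l-1}$ to a unit shock at time $t$, with $v_{t,1}=\iota$. Put
\[
w_{t,m}(b)=\min_{i\le m}\max_{l\in J_i}|\Delta_{t+l}^\top v_{t,l}|,\qquad
W_m(b,\delta)=\#\{1\le t\le T-mp:\ w_{t,m}(b)\ge\delta\}.
\]
Finally, let $\theta_m(x)=\min_{1\le i\le m+2}P\{3ix<|\epsilon_t|\le(3i+1)x\}$.

\begin{proposition}\label{prop:count}
For every innovation law, every $m\ge1$ and all $x,q>0$,
\[
\E\exp\{-N_m(b;x,q)\}\le\exp\left\{-\frac{\theta_m(x)\,W_m(b,q/x)}{4mp}\right\}.
\]
\end{proposition}

The second proposition is deterministic. It links $W_m$ to the size of $\beta-b$.

\begin{proposition}\label{prop:persist}
Let $s\ge0$ and $\beta\in\cB_s$. If $s>0$, suppose also that $b\in\cH(s,L)$.
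\begin{enumerate}
\item There are constants $C_m\ge1$, depending only on $m,p,B,\kappa,s,L$, such that
\[
T\,G_b(\delta)\le C_m\{1+W_m(b,\delta/C_m)\}
\]
for every \emph{admissible} pair $(m,\delta)$. Here admissible means that either $m=1$ and $\delta>0$, or $s>0$, $T\ge C_m$ and $\delta\ge C_mT^{-s}$.
\item If $s>0$ and $H=\sup_u\|\Delta(u)\|\ge CT^{-s}$, then $G_b(H/2)\ge cH^{1/s}$.
\end{enumerate}
\end{proposition}

\begin{remark}
The following heuristic explains the thresholds in \eqref{eq:region}. Let $b$ be wrong by $\delta$ on a fraction $\pi$ of the sample. The largest shock at those times has size about $(T\pi)^{1/\alpha}$, and about $1/\pi$ shocks in the whole sample are as large. To stand out among them, it must be followed by $m$ residuals of size $q$ with $q^{-\alpha m}\le\pi$. This needs $T\delta^\alpha\pi^{1+1/m}\gg1$, which is a condition on the $L^r$ norm with $r=\alpha m/(m+1)$. Without smoothness only $m=1$ is available. With enough smoothness, $m$ is arbitrary.
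\end{remark}

\section{Testing stationarity for tvAR($p$) models with heavy-tailed innovations}\label{sec:test}

The null hypothesis is that $\beta$ is constant. Both the constant and the innovation law are unknown. We measure departures by
\[
D_r(\beta)=\inf_{b\in\R^p}\|\beta-b\|_r .
\]
Throughout, $\gamma\in(0,1/2)$ is a fixed level.

\subsection{A rank test}

For $b\in\R^p$, let $R_t(b)=\#\{1\le u\le T:|e_u(b)|\ge|e_t(b)|\}$, so that large residuals have small ranks. Say that $b$ is \emph{flagged} if there are integers $m,j\ge1$ and $1\le t\le T-mp$ with
\begin{equation}\label{eq:flag}
R_t(b)\le\frac{\gamma\,2^{jm}}{j(j+1)m(m+1)}\qquad\text{and}\qquad
\min_{l\in J_i}R_{t+l}(b)\le\frac{T}{p\,2^j}\quad(i=1,\dots,m).
\end{equation}
\emph{The test rejects stationarity if every $b\in\R^p$ with $\|b\|\le B$ is flagged.}

The choice $B=2^p$ covers all causal stationary AR($p$) models. As functions of $b$, the ranks are constant on the faces of an arrangement of $O(T^2)$ hyperplanes. For fixed $p$, only polynomially many values of $b$ therefore have to be examined.

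\begin{theorem}\label{thm:upper}\mbox{}
\begin{enumerate}
\item For every $T$, every innovation law and every constant $\beta$ with $\|\beta\|\le B$, the test rejects with probability at most $\gamma$.
\item Let Assumption \ref{ass:tail} hold, and fix $s\ge0$ and $r,\eta,\gamma'>0$. For all large $T$, the test rejects with probability at least $1-\gamma'$ under every $\beta\in\cB_s$ with $D_r(\beta)\ge T^{-\zeta(s,r)+\eta}$.
\item If $r<\alpha/2$, or if $r<\alpha$ and $a_T=O(T^s)$, then (ii) holds with $T^{-\zeta(s,r)+\eta}$ replaced by $C/a_T$.
\end{enumerate}
\end{theorem}

For example, take Lipschitz curves in $\cB_1$ and Student innovations with $1.5$ degrees of freedom. The test detects every $L^1$ departure of size $CT^{-2/3}$.

\subsection{Minimax separation rates}

Let $d_T^*(s,r)$ be the infimum of those $d$ for which some test rejects with probability at most $\gamma$ under every constant curve in $\cB_s$, and with probability at least $1-\gamma$ under every $\beta\in\cB_s$ with $D_r(\beta)\ge d$. The competing tests may use $s$, $r$ and the innovation law.

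\begin{assumption}\label{ass:density}
The innovations have a density $f$ such that $\log f$ is Lipschitz and $c\le(1+|y|)^{1+\alpha}f(y)\le C$ for all $y\in\R$.
\end{assumption}

Student laws with $\alpha$ degrees of freedom, including the Cauchy law, satisfy both assumptions.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:tail} and \ref{ass:density} hold, and fix $s\ge0$ and $r>0$. For large $T$, $d_T^*(s,r)$ is at least a constant multiple of each of the following:
\[
\begin{array}{lll}
\text{(a)}&T^{-1/\alpha}&\text{in all cases;}\\[3pt]
\text{(b)}&(\log T/T)^{(s+1/r)/(1+\alpha s)}&\text{if }s>0;\\[3pt]
\text{(c)}&T^{-s}(T^{1-\alpha s}\log T)^{-1/(2r)}&\text{if }s<1/\alpha\text{ and }r>\alpha/2;\\[3pt]
\text{(d)}&(\log\log T/T)^{1/\alpha}&\text{if }s<1/\alpha\text{ and }r=\alpha/2.
\end{array}
\]
Consequently $d_T^*(s,r)=T^{-\zeta(s,r)+o(1)}$, and $d_T^*(s,r)\asymp T^{-1/\alpha}$ if and only if \eqref{eq:region} holds.
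\end{theorem}

Bound (a) already holds for testing one known constant against one known curve. Under \eqref{eq:region}, therefore, it costs only a constant factor not to know the alternative, the null coefficient and the innovation law. The other two terms in \eqref{eq:zeta} correspond to one short episode of change and to changes at scattered single times.

For comparison, the classical argument shows that nothing similar happens in regular finite variance models, where the parametric rate is $T^{-1/2}$.

\begin{proposition}\label{prop:finite}
Suppose that $\E\epsilon_t^2<\infty$ and that $\epsilon_t$ has a positive density $f$ with $(\log f)''$ bounded and continuous. Then $\sqrt T\,d_T^*(s,r)\to\infty$ for all $s\ge0$ and $r>0$.
\end{proposition}

\begin{remark}
As in \citet{AFH}, the innovations are i.i.d. Conditional heteroscedasticity also creates clusters of large residuals, and Theorem \ref{thm:upper}(i) gives no protection against it.
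\end{remark}

\section{Honest and adaptive confidence balls}\label{sec:conf}

Fix $s_0\ge0$ and $r>0$. We want a ball that covers every $\beta\in\cB_{s_0}$ and is small when $\beta$ happens to be smoother. Propositions \ref{prop:count} and \ref{prop:persist}, used with $s=s_0$, convert an observed lack of clusters into an upper confidence bound for the error of a candidate. We select the candidate with the smallest bound.

\subsection{Construction}

Call a set of curves $i$-separated if its members are more than $2^{-i}$ apart in $\|\cdot\|_\infty$. For integers $1\le i,j,k\le T$, take the union of those classes $\cB_{s_0}\cap\cH(s,k)$, $s>0$, whose $i$-separated subsets all have at most $e^j$ members. Since the classes are nested, the union has the same property. Choose a maximal $i$-separated subset of the union, and give each member the weight $\Lambda(b)=i+2j+k$. The \emph{candidates} are all these curves, listed with multiplicity, together with the zero curve with weight $1$. Then $\sum_be^{-\Lambda(b)}\le1$.

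Let $\mathcal D=\{2^i:i\in\Z,\ |i|\le T\}$ and $\lambda_T=\log(12T^3/\gamma)$. The observable interval with endpoints $|Y_t|\pm B|X_{t-1}|$ contains $|\epsilon_t|$. Let $n_i(x)$ be the number of $t\in\{1,\dots,T\}$ for which this interval lies in $(3ix,(3i+1)x]$. Put
\[
\hat\theta_m(x)=\frac1{2T}\Bigl(\min_{1\le i\le m+2}n_i(x)-\lambda_T\Bigr)_+,\qquad
\hat G_b(\delta)=1\wedge\inf\frac{C_m}{T}\left\{1+4mp\,\frac{N_m(b;x,q)+\Lambda(b)+\lambda_T}{\hat\theta_m(x)}\right\}.
\]
The infimum runs over $m\le T$ and $x,q\in\mathcal D$ such that $(m,\delta)$ is admissible, $q/x\le\delta/C_m$ and $\hat\theta_m(x)>0$. Let $\hat\beta$ be a candidate that minimizes
\[
\hat d(b)=\left(\int_0^{2B}r\delta^{r-1}\hat G_b(\delta)\,d\delta\right)^{1/r},
\]
and let $\hat d=\hat d(\hat\beta)$. No feature of the innovation law enters the construction.

\subsection{Coverage and size}

For $s>0$, choose $\delta_T(s)$ so that $T\Fb(1/\delta_T(s))\asymp\delta_T(s)^{-1/s}$. Under Assumption \ref{ass:tail}, $\delta_T(s)=T^{-s/(1+\alpha s)+o(1)}$. Under Assumption \ref{ass:density}, $\delta_T(s)\asymp T^{-s/(1+\alpha s)}$.

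\begin{theorem}\label{thm:conf}\mbox{}
\begin{enumerate}
\item For every $T$, every innovation law and every $\beta\in\cB_{s_0}$, we have $P(\|\hat\beta-\beta\|_r\le\hat d)\ge1-\gamma$.
\item Let Assumption \ref{ass:tail} hold, and let $(s_0,r)$ satisfy \eqref{eq:region}. For all $s,L'>0$, we have $\hat d=O_p(\delta_T(s))$ uniformly over $\beta\in\cB_{s_0}\cap\cH(s,L')$.
\item Let Assumptions \ref{ass:tail} and \ref{ass:density} hold, and consider any $\|\cdot\|_r$-ball with coverage at least $1-\gamma$ on $\cB_{s_0}$. For each positive $s\ge s_0$ and large $T$, there is a curve in $\cB_s$ under which its radius exceeds $c\,\delta_T(s)$ with probability at least $c$. There is also a constant curve under which its radius exceeds $T^{-\zeta(s_0,r)-o(1)}$ with probability at least $c$.
\end{enumerate}
\end{theorem}

In particular, for $r<\alpha/2$ one ball covers all stable curves, with no smoothness assumed, and has radius of the optimal order on every H\"older class. Conversely, $s/(1+\alpha s)\to1/\alpha$ as $s\to\infty$, so (iii) rules out adaptation to all $s$ whenever $\zeta(s_0,r)<1/\alpha$.

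\begin{remark}
Outside \eqref{eq:region}, we determine the separation rate only up to a factor $T^{o(1)}$. We do not settle full adaptation in the boundary cases where \eqref{eq:region} fails but $\zeta(s_0,r)=1/\alpha$. The candidate list is exponentially large, so Theorem \ref{thm:conf} is an existence result. No numerical study is reported here.
\end{remark}

\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\section*{Appendix}

Write $\cF_t=\sigma(X_0,\epsilon_1,\dots,\epsilon_t)$ and $U_t=|Y_t|+B|X_{t-1}|$. Note that $U_t$ bounds $|X_{t-1}|$, and bounds $|e_t(b)|$ whenever $\|b_t\|\le B$. Counts of times refer to $\{1,\dots,T\}$.

\subsection{An auxiliary lemma}

Under Assumption \ref{ass:tail}, $T\Fb(a_T)\to1$. Potter's bounds \citep[Theorem 1.5.6]{BGT} and the monotonicity of $\Fb$ give, for each $\tau>0$,
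\begin{equation}\label{eq:potter}
c\,(x/x')^{\alpha-\tau}\le\Fb(x')/\Fb(x)\le C\,(x/x')^{\alpha+\tau}\qquad(1\le x'\le x).
\end{equation}

\begin{lemma}\label{lem:tails}
Under Assumption \ref{ass:tail}, the following hold uniformly over $\beta\in\cB_0$.
\begin{enumerate}
\item $P(U_t>y)\le C\Fb(y)$ for all $y>0$ and $t\le T$.
\item For fixed $m$, $\theta_m(x)\ge c\Fb(x)$ for all large $x$.
\item For $\tau\in(0,\alpha)$ and $\gamma'>0$ there is $K$ such that, for large $T$, the following event $\cE$ has probability at least $1-\gamma'/2$: $\max_tU_t\le Ka_T$, and for all $y\ge1$,
\[
\#\{t:U_t>y\}\le KTy^{-\alpha+\tau},\qquad\#\{t:U_t>a_T/y\}\le Ky^{\alpha+\tau}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|Y_t|\le M\sum_j\rho^j|\epsilon_{t-j}|$, we have $P(|Y_t|>y)\le\sum_j\Fb(c\rho^{-j/2}y)\le C\Fb(y)$ for large $y$, by \eqref{eq:potter}. For bounded $y$ the inequality is trivial. This gives (i). For (ii), note that $\theta_m(x)/\Fb(x)\to\min_{i\le m+2}\{(3i)^{-\alpha}-(3i+1)^{-\alpha}\}>0$.

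For (iii), the maximum is handled by (i) and a union bound. By (i) and \eqref{eq:potter}, the two counts have means at most $CTy^{-\alpha+\tau/2}$ and $Cy^{\alpha+\tau/2}$. For the second count and $y>a_T$, this uses $T\le Ca_T^{\alpha+\tau/2}$. Apply Markov's inequality at $y=2^k$, sum over $k\ge0$, and pass to all $y$ by monotonicity.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:count} and \ref{prop:persist}}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Let $w_{t,m}(b)\ge q/x$, and choose $l_i\in J_i$ with $|\Delta_{t+l_i}^\top v_{t,l_i}|\ge q/x$ for $i\le m$. Condition on $\cF_{t-1}$ and on $\epsilon_{t+1},\dots,\epsilon_{t+mp}$. Since $e_u(b)=\Delta_u^\top X_{u-1}+\epsilon_u$, the residuals $e_t(b)$ and $e_{t+l_i}(b)$ are affine in $\epsilon_t$, with slopes $1$ and $\Delta_{t+l_i}^\top v_{t,l_i}$. Hence \eqref{eq:cluster} holds unless $\epsilon_t$ lies in one of $m+1$ intervals of length at most $2x$.

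Each of these intervals meets at most one of the $m+2$ sets $\{y:3ix<|y|\le(3i+1)x\}$. One set therefore meets none of them. So \eqref{eq:cluster} has probability at least $\theta_m(x)$ given $\cF_{t-1}$.

Among the times counted by $W_m(b,q/x)$, at least a fraction $1/(mp+1)\ge1/(2mp)$ lie in one residue class modulo $mp+1$. The event \eqref{eq:cluster} belongs to $\cF_{t+mp}$. We may thus condition successively along this class. Each time contributes a factor of at most $1-(1-e^{-1})\theta_m(x)\le e^{-\theta_m(x)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:persist}]
We have $|v_{t,l}|\le B^l$ throughout.

\emph{The case $m=1$.} Let $p<t\le T-p+1$. The matrix with columns $v_{t-l,l}$, $l=1,\dots,p$, is the Jacobian of $(Y_{t-1},\dots,Y_{t-p})$ with respect to $(\epsilon_{t-1},\dots,\epsilon_{t-p})$. It is triangular with unit diagonal and bounded entries, so its inverse is bounded. Hence, for some $l\le p$,
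\[
w_{t-l,1}(b)\ge|\Delta_t^\top v_{t-l,l}|\ge c\|\Delta_t\|.
\]
It follows that $TG_b(\delta)\le pW_1(b,c\delta)+2p$.

\emph{An oscillation bound.} Now let $s>0$. On an interval $I\subset[0,1]$ of length $\ell$, the curve $\Delta$ is within $2L\ell^s$ of its Taylor polynomial $\mathsf P$ of degree $\lceil s\rceil-1$. Equivalence of norms on polynomials gives $\sup_I\|\mathsf P'\|\le C\ell^{-1}\sup_I\|\mathsf P\|$. Therefore
\begin{equation}\label{eq:osc}
\|\Delta(u)-\Delta(u')\|\le C\,\frac{|u-u'|}{\ell}\,\sup_I\|\Delta\|+C\ell^s\qquad(u,u'\in I).
\end{equation}

\emph{The case $m\ge2$.} For $i\le m$, consider the matrix with columns $v_{t,l}$, $l\in J_i$. If every companion matrix involved were $A=A_t$, it would equal $A^{(i-1)p}[\iota,A\iota,\dots,A^{p-1}\iota]$. The second factor is triangular with unit diagonal, and $|\det A|\ge\kappa$. Over $mp$ steps, $\beta$ changes by $O(T^{-\min(s,1)})$. So, once $T$ exceeds a constant, the actual matrix has bounded entries and a determinant of modulus at least $\kappa^{mp}/2$. Thus $\max_{l\in J_i}|y^\top v_{t,l}|\ge2c_1\|y\|$ for all $y\in\R^p$ and some $c_1>0$. With $c_2=c_1B^{-mp}$,
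\begin{equation}\label{eq:frozen}
\max_{1\le l\le mp}\|\Delta_{t+l}-y\|\le c_2\|y\|\quad\Longrightarrow\quad w_{t,m}(b)\ge c_1\|y\|.
\end{equation}

Partition $\{1,\dots,T\}$ into cells of between $n$ and $2n$ consecutive integers, where $n>mp$ is a constant. Suppose that a cell contains a time at which $\|\Delta\|>\delta$. Let $I$ be its convex hull divided by $T$, let $u^*$ maximize $\|\Delta\|$ on $I$, and put $y=\Delta(u^*)$. Choose $t$ such that $t$ and $t+mp$ lie in the cell and $t\le Tu^*\le t+mp$. By \eqref{eq:osc}, the maximum in \eqref{eq:frozen} is at most $C\|y\|mp/n+C(n/T)^s$. This is at most $c_2\|y\|$ if we first take $n$ large and then require $\delta\ge C_mT^{-s}$ with $C_m$ large. Each such cell thus contains a time counted by $W_m(b,c_1\delta)$. Hence $TG_b(\delta)\le2nW_m(b,c_1\delta)$, which proves (i).

\emph{Part (ii).} Since $H\le2B$, we may apply \eqref{eq:osc} to an interval of length $\ell=cH^{1/s}\le1$ that contains a maximizer of $\|\Delta\|$. For small $c$, it gives $\|\Delta\|>H/2$ on an interval of length $c'H^{1/s}$. If $H\ge CT^{-s}$ with $C$ large, this interval contains at least $c'TH^{1/s}/2$ of the points $t/T$.
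\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The next lemma treats all null coefficients at once, without losing a logarithm.

\begin{lemma}\label{lem:accept}
Let Assumption \ref{ass:tail} hold. Fix $\gamma'>0$, an integer $m_0\ge1$, and numbers $0<\nu_m<\alpha m/(m+1)$ for $m\in\{1,m_0\}$. There is $z_1$ such that, for large $T$ and every $\beta\in\cB_0$, the following holds with probability at least $1-\gamma'$. If the test does not reject, then some $b\in\R^p$ with $\|b\|\le B$ satisfies
\[
W_m(b,z/a_T)<Tz^{-\nu_m}\qquad\text{for all }z\ge z_1\text{ and }m\in\{1,m_0\}.
\]
\end{lemma}

\begin{proof}
For each of the two values of $m$, choose $\mu=\mu_m$ with $\nu_m/\alpha<\mu<m/(m+1)$. Then choose $\tau>0$ so small that, for both values,
\begin{equation}\label{eq:exponents}
\mu(\alpha-\tau)>\nu_m,\qquad\mu(\alpha+\tau)<m(1-\mu)(\alpha-\tau).
\end{equation}
Let $\cE$ and $K$ be as in Lemma \ref{lem:tails}(iii). All vectors $b,b'$ below have norm at most $B$. Call $b$ \emph{$z$-visible} if $W_m(b,z/a_T)\ge Tz^{-\nu_m}$ for some $m\in\{1,m_0\}$.

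\emph{Step 1: one coefficient.} We claim that there are $z_0,\eta_0>0$ such that, if $b$ is $z$-visible and $z\ge z_0$,
\begin{equation}\label{eq:single}
P\bigl(\cE\text{ holds and some $b'$ with $\|b'-b\|\le1/a_T$ is not flagged}\bigr)\le\exp(-z^{\eta_0}).
\end{equation}
Take the $m$ for which $b$ is visible, and put $x=a_Tz^{-\mu}$ and $q=z^{1-\mu}$. Then $q/x=z/a_T$. Since $w_{t,m}(b)$ is bounded, visibility forces $x\ge cq$. So both $x$ and $q$ are large when $z_0$ is large. Lemma \ref{lem:tails}(ii) and \eqref{eq:potter} give $\theta_m(x)\ge cz^{\mu(\alpha-\tau)}/T$. By Proposition \ref{prop:count},
\[
P\{N_m(b;x,q)=0\}\le\exp(-cz^{\mu(\alpha-\tau)-\nu_m}).
\]

Suppose now that $\cE$ holds and that $b$ satisfies \eqref{eq:cluster} at time $t$. The residuals of $b$ and $b'$ differ by at most $K$, so $b'$ satisfies \eqref{eq:cluster} with $x/2$ and $q/2$. By the definition of $\cE$,
\[
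R_t(b')\le K(2z^\mu)^{\alpha+\tau},\qquad\min_{l\in J_i}R_{t+l}(b')\le KT(q/2)^{-(\alpha-\tau)}\quad(i\le m).
\]
Let $j$ be the largest integer for which the last bound is at most $T/(p2^j)$. Then $j\ge1$ and $2^j\asymp z^{(1-\mu)(\alpha-\tau)}$. The first threshold in \eqref{eq:flag} is thus at least $cz^{m(1-\mu)(\alpha-\tau)}/\log^2z$. By \eqref{eq:exponents}, it exceeds $R_t(b')$ when $z_0$ is large. So $b'$ is flagged, and \eqref{eq:single} follows.

\emph{Step 2: all coefficients.} Let $\cN$ be a maximal subset of $\{\|b\|\le B\}$ whose points are more than $1/a_T$ apart. Let $\mathrm{med}(b)$ be the $(\lfloor T/2\rfloor+1)$th smallest of the numbers $\|\beta_t-b\|$, and let $b_0$ minimize it over $\cN$. Each set $\{t:\|\beta_t-b\|\le\mathrm{med}(b)\}$ has more than $T/2$ elements, so any two of these sets intersect. Hence $\|b-b_0\|\le2\,\mathrm{med}(b)$ for $b\in\cN$. Thus $G_b(\|b-b_0\|/3)\ge1/2$ for $b\ne b_0$.

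Put $z(b)=a_T\|b-b_0\|/(3C_1)$. Proposition \ref{prop:persist} with $m=1$ gives $W_1(b,z(b)/a_T)\ge T/(2C_1)-1$. So $b$ is $z(b)$-visible as soon as $z(b)$ exceeds a constant. By a volume bound, at most $Cz^p$ points of $\cN$ have $z(b)\le z$, for $z\ge1$. For a large constant $z_*$, the bounds \eqref{eq:single} for the points with $z(b)>z_*$ therefore sum to at most
\[
\sum_{k\ge0}C(2^{k+1}z_*)^p\exp\{-(2^kz_*)^{\eta_0}\}\le\gamma'/4 .
\]
At most $Cz_*^p$ points remain. Those that are $z$-visible for some $z\ge z_1$ contribute at most $Cz_*^p\exp(-z_1^{\eta_0})$, which is at most $\gamma'/4$ for large $z_1$. So, with probability at least $1-\gamma'$, every unflagged vector lies within $1/a_T$ of a point of $\cN$ that is not $z$-visible for any $z\ge z_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Rejection requires the true coefficient to be flagged, and its residuals are the $\epsilon_t$. Breaking ties at random can only lower the ranks, and makes them a uniform random permutation. For integers $k_0\le\dots\le k_m\le T$, the probability that $m+1$ given distinct times have ranks at most $k_0,\dots,k_m$ is
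\[
\prod_{i=0}^m\frac{(k_i-i)_+}{T-i}\le\prod_{i=0}^m\frac{k_i}T .
\]
There are $p^m$ ways to choose one time in each block. For given $t,m,j$, the event \eqref{eq:flag} thus has probability at most $\gamma/\{Tj(j+1)m(m+1)\}$. These bounds sum to at most $\gamma$.

(ii) and (iii). It suffices to bound $\|\beta-b\|_r$ for a vector $b$ as in Lemma \ref{lem:accept}. Indeed, if $D_r(\beta)$ exceeds that bound, no such $b$ exists, and the test rejects with probability at least $1-\gamma'$. Proposition \ref{prop:persist} gives
\begin{equation}\label{eq:weak}
G_b(\delta)\le C\min\{1,(a_T\delta)^{-\nu_m}\}\qquad\text{for $m\in\{1,m_0\}$ and $(m,\delta)$ admissible.}
\end{equation}
Here the additive term $C_m/T$ has been absorbed, using $a_T^{\nu_m}=o(T)$ and $G_b(\delta)=0$ for $\delta\ge2B$. We insert \eqref{eq:weak} in $\|\beta-b\|_r^r=\int_0^\infty r\delta^{r-1}G_b(\delta)\,d\delta$.

If $r<\alpha/2$, take $m_0=1$ and $\nu_1>r$. The integral is then at most $Ca_T^{-r}$, which proves both claims in this case.

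Let $r\ge\alpha/2$. Split the integral into $I_1+I_2$ at $\delta_*=C_*T^{-s}$, where $C_*$ is a large constant. Taking $m=1$ in \eqref{eq:weak},
\[
I_1\le CT^{-sr}\min\{1,(a_TT^{-s})^{-\nu_1}\}.
\]
If $s=0$, then $I_2=0$. If $s>0$, write $\nu=\nu_{m_0}$, which can be taken arbitrarily close to $\alpha$ by choosing $m_0$ large. For $r<\alpha$, take $\nu>r$ to get $I_2\le Ca_T^{-r}$. This completes the proof of (iii).

For $s>0$ and $r\ge\alpha$, we have $I_2=0$ unless $H=\sup_u\|\beta(u)-b\|>\delta_*$. In that case, Proposition \ref{prop:persist}(ii) and \eqref{eq:weak} give $H^{1/s}\le C(a_TH)^{-\nu}$. Hence $H\le Ca_T^{-\nu s/(1+\nu s)}$, and
\[
I_2\le CH^{r-\nu}a_T^{-\nu}\le Ca_T^{-\nu(rs+1)/(1+\nu s)}.
\]
Take $\nu_1$ close to $\alpha/2$ and $\nu$ close to $\alpha$. Since $a_T=T^{1/\alpha+o(1)}$, we obtain (ii).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:finite}}\label{app:lower}

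Let $b^\circ=(0,\dots,0,(\kappa+\rho^p)/2)^\top$. For a small real function $\xi$ with $\xi(0)=0$, let $P_\xi$ be the law of the data under $\beta=b^\circ+\xi\iota$. The law of $X_0$ does not depend on $\xi$. Fix a smooth $\phi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

By Example \ref{ex:stable}, there is $c_*>0$ with the following property. If $\xi$ is a combination of disjointly supported translates of $\phi(u/h)$, $h\le1$, with coefficients of modulus at most $c_*h^s$, then $\beta\in\cB_s$. Moreover,
\begin{equation}\label{eq:dist}
D_r(b^\circ+\xi\iota)\ge c\|\xi\|_r\qquad\text{if $\xi_t=0$ for at least half of the times $t$.}
\end{equation}
Indeed, any constant $b$ then has $\|b-b^\circ\|^r\le2\|\beta-b\|_r^r$, and so $\|\xi\|_r^r\le3\cdot2^r\|\beta-b\|_r^r$.

For a prior on $\xi$, let $Q$ be the mixture of the $P_\xi$. The error probabilities of any test of $P_0$ against $Q$ sum to at least $1-\mathrm{TV}(P_0,Q)$, where TV is the total variation distance. Hence $d_T^*\ge d_T$ for large $T$, provided that
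\begin{equation}\label{eq:prior}
\limsup_T\mathrm{TV}(P_0,Q)<1-2\gamma\quad\text{and}\quad D_r(\beta)\ge d_T\text{ with prior probability tending to one.}
\end{equation}
By Pinsker's inequality, the first condition holds if the Kullback--Leibler divergence $\KL(P_0,Q)$ is small enough.

\begin{lemma}\label{lem:KL}
Let Assumptions \ref{ass:tail} and \ref{ass:density} hold, and let all perturbations be bounded by $c_*$.
\begin{enumerate}
\item $\KL(P_\xi,P_{\xi'})\le C\sum_{t=1}^T|\xi_t-\xi'_t|^\alpha$.
\item Let $\pi_1\ge\dots\ge\pi_n>0$ have sum at most $1/3$, and let $\delta_{k+1}\ge2\delta_k>0$. Let $\xi_1,\dots,\xi_T$ be independent. Each is drawn with probability $\pi_k$ from the uniform law on $[0,\delta_k]$, for $k\le n$, and is zero otherwise. Then, with $C$ independent of $n$,
\[
\KL(P_0,Q)\le CT\sum_{k=1}^n\pi_k^2\delta_k^\alpha\log(1/\pi_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
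Write $Y=Y_{t-1}$. Lemma \ref{lem:tails}(i) gives
\begin{equation}\label{eq:ptail}
P(\delta|Y|>v)\le C\delta^\alpha v^{-\alpha}\qquad(\delta,v>0).
\end{equation}

(i) We have $|f(y-w)/f(y)-1|\le C|w|$ for $|w|\le1$, and $f(y)/f(y-w)\le C(1+|w|)^{1+\alpha}$ for all $w$. Bounding KL by the $\chi^2$ divergence when $|w|\le1$, we get $\KL(f,f(\cdot-w))\le C\log(1+w^2)$. By \eqref{eq:ptail} and $\alpha<2$,
\[
\E\log(1+\delta^2Y^2)\le C\delta^\alpha\int_0^\infty\frac{v^{1-\alpha}}{1+v^2}\,dv\le C\delta^\alpha .
\]
The chain rule for KL gives the claim.

(ii) Under $Q$, $\xi_t$ is independent of the past. The conditional density of $Y_t-b^{\circ\top}X_{t-1}$ is therefore
\[
g=f+\sum_k\pi_k(f_{w_k}-f),\qquad w_k=\delta_kY,\qquad f_w(y)=\int_0^1f(y-wv)\,dv.
\]
We have $f_w\le1/|w|$ everywhere, and $f_w(y)\le Cf(y)$ for $|y|>2|w|$. Together with the bound for $|w|\le1$ used in (i), this yields
\[
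|f_w(y)-f(y)|\le C\min(1,|w|)f(y)+|w|^{-1}\I(|w|>1,\ |y|\le2|w|).
\]
The numbers $\pi_k/|w_k|$ at least halve at each step. Hence $|g/f-1|\le CS+2\max_kh_k$, where
\[
S=\sum_k\pi_k\min(1,|w_k|),\qquad h_k(y)=\frac{\pi_k\,\I(|w_k|>1,\ |y|\le2|w_k|)}{|w_k|f(y)} .
\]
Now $g/f\ge2/3$, and $u-1-\log u\le C\min\{|u-1|,(u-1)^2\}$ for $u\ge2/3$. Also $\int fh_k\le4\pi_k$, and $\int fh_k^2\le C\pi_k^2|w_k|^\alpha$ by Assumption \ref{ass:density}. Thus
\[
\KL(f,g)\le CS^2+C\sum_k\I(|w_k|>1)\min(\pi_k,\pi_k^2|w_k|^\alpha).
\]
By \eqref{eq:ptail}, the $k$th summand has mean
\[
\pi_k^2\Bigl\{P(|w_k|>1)+\int_1^{1/\pi_k}P(|w_k|^\alpha>v)\,dv\Bigr\}\le C\pi_k^2\delta_k^\alpha\log(1/\pi_k).
\]

To bound $\E S^2$, fix $\mu$ with $\alpha/2<\mu<\min(1,\alpha)$. Then $\mu<\alpha<\mu+1$, so for $k\le l$, \eqref{eq:ptail} gives
\begin{align*}
\E\{\min(1,|w_k|)\min(1,|w_l|)\}&\le(\delta_k/\delta_l)^\mu\,\E\{|w_l|^\mu\min(1,|w_l|)\}\\
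&\le C(\delta_k/\delta_l)^\mu\delta_l^\alpha\le C(\delta_k\delta_l)^{\alpha/2}2^{-(l-k)(\mu-\alpha/2)}.
\end{align*}
Summing over $k$ and $l$, we get $\E S^2\le C\sum_k\pi_k^2\delta_k^\alpha$. The chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We verify \eqref{eq:prior} in each case. The constant $c_0>0$ is chosen small.

(a) Take $\xi(u)=c_0T^{-1/\alpha}\phi(2u)$. Lemma \ref{lem:KL}(i) gives $\KL(P_0,P_\xi)\le Cc_0^\alpha$, and \eqref{eq:dist} gives $D_r\ge cT^{-1/\alpha}$.

(b) Let $n=\lfloor(T/\log T)^{1/(1+\alpha s)}\rfloor$, so that $T/n\to\infty$. Use the uniform prior on the functions $c_0n^{-s}\phi(nu-i+1)$, $i=1,\dots,n$, and call the corresponding laws $P^{(i)}$. Each curve has $D_r\ge cn^{-s-1/r}$, and $\KL(P^{(i)},P_0)\le Cc_0^\alpha\log n$.

The likelihood ratio $Z_i=dP^{(i)}/dP_0$ depends only on the data up to time $Ti/n$. Under $P_0$, it has mean one given the data up to time $T(i-1)/n$. Split $Z_i$ according to whether $Z_i\le\sqrt n$, and center both parts conditionally. The truncated parts are martingale differences with variances at most $\sqrt n$. Hence
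\[
2\,\mathrm{TV}(P_0,Q)=\E_0\Bigl|\frac1n\sum_iZ_i-1\Bigr|\le n^{-1/4}+2\max_iP^{(i)}(Z_i>\sqrt n).
\]
Under $P^{(i)}$, the mean of $(\log Z_i)_+$ is at most $\KL(P^{(i)},P_0)+1$. By Markov's inequality, the right side is at most $Cc_0^\alpha+o(1)$.

For (c) and (d), take $\xi(u)=\sum_{t=1}^T\xi_t\phi(Tu-t+1/2)$, with $\xi_t$ as in Lemma \ref{lem:KL}(ii). The curve lies in $\cB_s$ if $\delta_n\le c_*T^{-s}$. Both choices below have $n/(T\pi_n)\to0$. By Chebyshev's inequality, two things then hold with prior probability tending to one. At least half of the $\xi_t$ vanish. For each $k$, at least $T\pi_k/4$ of them come from the $k$th component and exceed $\delta_k/2$. On this event, \eqref{eq:dist} gives
\[
D_r(\beta)^r\ge c\sum_k\pi_k\delta_k^r .
\]

(c) Take $n=1$, $\delta_1=c_*T^{-s}$ and $\pi_1=c_0(T^{1-\alpha s}\log T)^{-1/2}$. Then $\KL(P_0,Q)\le Cc_0^2$, and $\delta_1\pi_1^{1/r}$ has the stated order.

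(d) Take $n=\lfloor c_1\log T\rfloor$ and $\pi_k=4^{-k}$, and define $\delta_k$ by
\[
\pi_k\delta_k^{\alpha/2}=\frac{c_0}{k\sqrt{T\log n}} .
\]
Then $\delta_{k+1}/\delta_k=\{4k/(k+1)\}^{2/\alpha}\ge2$. Since $\alpha s<1$, a small $c_1$ ensures that $\delta_n\le c_*T^{-s}$ and $T\pi_n\ge\sqrt T$. We obtain $\KL(P_0,Q)\le Cc_0^2(\log n)^{-1}\sum_{k\le n}1/k\le Cc_0^2$, while $D_r^{\alpha/2}\ge c\sqrt{\log n/T}$.

Finally, (a)--(c) and Theorem \ref{thm:upper}(ii) identify the exponent. Under \eqref{eq:region}, (a) matches Theorem \ref{thm:upper}(iii), because $a_T\asymp T^{1/\alpha}$. Suppose that \eqref{eq:region} fails. If $s<1/\alpha$, then $r\ge\alpha/2$, and we use (c) or (d). If $s\ge1/\alpha$, then $r\ge\alpha$, and we use (b). In each case $T^{1/\alpha}d_T^*\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Fix $K$ and $n$. Take $\xi(u)=KT^{-1/2}\sum_{i=1}^n\pm\,\phi(2nu-i+1)$ with independent fair signs. For large $T$, the curve lies in $\cB_s$ and has $D_r\ge cK/\sqrt T$, with $c$ independent of $K$ and $n$. Let $\ell_i^\pm$ be the log likelihood ratios of the $i$th bump against $P_0$. Then
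\[
\KL(P_0,Q)=\sum_{i=1}^n\E_0\Bigl\{-\frac{\ell_i^++\ell_i^-}2-\log\cosh\frac{\ell_i^+-\ell_i^-}2\Bigr\}.
\]
Let $\mathcal I$ be the Fisher information of $f$, which is finite because $(\log f)'$ grows at most linearly. Put $\sigma^2=\mathcal I\,\E_0(Y_0^2)K^2\int\phi^2/(2n)$.

A second order Taylor expansion of $\log f$ and dominated convergence show that $-\E_0\ell_i^\pm\to\sigma^2/2$. They also show that
\[
\frac{\ell_i^+-\ell_i^-}2=-\frac K{\sqrt T}\sum_t\phi(2nt/T-i+1)\,Y_{t-1}(\log f)'(\epsilon_t)+o_p(1).
\]
Under $P_0$, this is a weighted sum of stationary ergodic martingale differences with finite variance, so it converges in law to $N(0,\sigma^2)$. Fatou's lemma and $\log\cosh y\ge y^2/2-y^4/12$ give $\limsup_T\KL(P_0,Q)\le n\sigma^4/4=O(K^4/n)$. For any $K$, condition \eqref{eq:prior} therefore holds once $n$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conf}}

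\begin{proof}
(i) Let $i$ attain the minimum that defines $\theta_m(x)$. Then $n_i(x)$ is at most a binomial variable with mean $T\theta_m(x)$, so $\E e^{n_i(x)}\le e^{2T\theta_m(x)}$. Hence $\hat\theta_m(x)\le\theta_m(x)$ except with probability $e^{-\lambda_T}$. By Proposition \ref{prop:count} and Markov's inequality,
\[
\theta_m(x)W_m(b,q/x)\le4mp\{N_m(b;x,q)+\Lambda(b)+\lambda_T\}
\]
except with probability $e^{-\Lambda(b)-\lambda_T}$. Summed over $m\le T$, over $x,q\in\mathcal D$ and over the candidates, the exceptional probabilities total at most $(3T^2+9T^3)e^{-\lambda_T}\le\gamma$. Outside these events, Proposition \ref{prop:persist} gives $G_b\le\hat G_b$ for every candidate. Thus $\|\beta-b\|_r\le\hat d(b)$ for all candidates simultaneously.

(ii) Write $\delta_T=\delta_T(s)$ and $n_T=\delta_T^{-1/s}=T^{1/(1+\alpha s)+o(1)}$. The $\delta$-entropy of a bounded $s$-H\"older ball in the uniform norm is $O(\delta^{-1/s})$ \citep[Theorem 2.7.1]{VW}. For large $T$, there is therefore a candidate $b$ with $\|\beta-b\|_\infty\le\delta_T$ and $\Lambda(b)+\lambda_T\le Cn_T$. It suffices to bound $\hat d(b)$.

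Choose $m$ and $\nu$ with $r<\nu<\alpha m/(m+1)$, taking $m=1$ if $r<\alpha/2$. If $m>1$, then $s_0\ge1/\alpha$, and so $\delta_TT^{s_0}\to\infty$. In either case $(m,\delta)$ is admissible for all $\delta\ge\delta_T$. For each $z=2^k$ with $1\le z\le2B/\delta_T$, choose $x,q\in\mathcal D$ such that $q\ge2$, $q/x\le z\delta_T/C_m$ and
\[
q\asymp z^{1/(m+1)},\qquad x\asymp z^{-m/(m+1)}/\delta_T .
\]
Then $c\delta_T^{-1/(m+1)}\le x\le C/\delta_T$. In particular, $T\Fb(x)\ge cn_T$.

We first bound $\hat\theta_m(x)$ from below. For $i\le m+2$, the number of $t$ with $(3i+\frac14)x<|\epsilon_t|\le(3i+\frac34)x$ is binomial with mean at least $cT\Fb(x)$. Such a time is counted by $n_i(x)$ unless $8B|X_{t-1}|>x$. By independence and Lemma \ref{lem:tails}(i), the mean number of these exceptions is at most $CT\Fb(x)^2$. The inequalities of Chebyshev and Markov give $\hat\theta_m(x)\ge c\Fb(x)$, except with probability $O(1/n_T+\Fb(x))$. This probability is polynomially small in $T$, and there are $O(\log T)$ values of $z$. So the lower bound holds for all of them on an event $\cE'$ whose probability tends to one.

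Next, $|e_t(b)|\le|\epsilon_t|+\delta_T|X_{t-1}|$. The mean number of $t$ with $\delta_T|X_{t-1}|>1$ is at most $Cn_T$, and each affects at most $mp+1$ of the events \eqref{eq:cluster}. At all other times, \eqref{eq:cluster} requires the innovations themselves to exceed $x-1$ and $q-1$. Hence
\[
\E N_m(b;x,q)\le Cn_T+CT\Fb(x)\Fb(q)^m .
\]
Combining these bounds with \eqref{eq:potter}, we get
\[
\E\{\hat G_b(z\delta_T)\I(\cE')\}\le C\Bigl\{\Fb(q)^m+\frac{\Fb(1/\delta_T)}{\Fb(x)}\Bigr\}\le Cz^{-\nu}.
\]
Since $\hat G_b$ is nonincreasing and at most one,
\[
\E\{\hat d(b)^r\I(\cE')\}\le\delta_T^r+C\delta_T^r\sum_{k\ge0}2^{k(r-\nu)}\le C\delta_T^r .
\]

(iii) We use the notation of Section \ref{app:lower}. Let $n=\lfloor T^{1/(1+\alpha s)}\rfloor$ and $\xi(u)=c_0n^{-s}\sum_i\omega_i\phi(nu-i+1)$, with $\omega\in\{0,1\}^n$. Given $\eta>0$, Lemma \ref{lem:KL}(i) shows that, for small $c_0$, changing one $\omega_i$ changes the law by at most $\eta$ in total variation.

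Estimate each $\omega_i$ by the value that is closest to the center of the ball on the $i$th cell. Under the uniform prior, the mean number of errors is at least $n(1-\eta)/2$. So, for some $\omega$, there are at least $\eta n$ errors with probability at least $(1-3\eta)/2$. Each error contributes at least $cn^{-sr-1}$ to the $r$th power of the distance from the center to $\beta$. The radius therefore exceeds $cn^{-s}$ with probability at least $(1-3\eta)/2-\gamma$. This is positive for small $\eta$.

For the last claim, take a prior on $\cB_{s_0}$ from the proof of Theorem \ref{thm:lower} that satisfies \eqref{eq:prior} with $d_T\ge T^{-\zeta(s_0,r)-o(1)}$. Consider the event that the ball contains $b^\circ$ and has radius at most $cd_T$. For small $c$, such a ball contains no curve with $D_r\ge d_T$. The event thus has $Q$-probability at most $\gamma+o(1)$. Under $P_0$, the ball contains $b^\circ$ with probability at least $1-\gamma$. Hence the $P_0$-probability that the radius is at most $cd_T$ does not exceed $2\gamma+\mathrm{TV}(P_0,Q)+o(1)$, which stays bounded away from one.
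\end{proof}

\end{document}
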